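# Captured by Honest Data: A Sharp Knowledge Threshold for LLM-in-the-Loop Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

LLM-in-the-loop Bayesian optimization (BO) lets a large language model (LLM) propose experiments, and relies on the calibrated uncertainty of a Gaussian process (GP) to recover from bad proposals. An LLM is worth consulting because it knows something about the objective. We show that such knowledge lets it destroy the GP's calibration without falsifying any observation. Let the objective be drawn from the surrogate's own Matérn prior, with any smoothness $\nu>1$, on a cube of any dimension $d\ge2$. By choosing $\mathrm{polylog}(T)$ initial designs, an agent can confine GP-UCB, expected improvement and Thompson sampling to an edge of its choice until round $T$. Their Bayesian regret is then linear. We determine the knowledge required up to constants: a confidence multiplier $\beta\gtrsim\sqrt{\ln T}$ withstands $c\beta^2$ bits and fails against $C\beta^2$ bits. For $\nu>2$, widening the intervals does not restore $\tilde O(\sqrt T)$ regret, and in high dimension neither does random exploration. Finally, we show that a localized surrogate does restore it, even against an agent that knows the whole objective.

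## 1 Introduction

LLMs are increasingly used to warm-start BO and to propose designs during the search [2]. Because they are opaque, Chang, Azvar, Okwudire and Al Kontar [1] introduced LLINBO, in which a GP decides when the LLM is followed. They prove a no-harm guarantee: whatever the LLM proposes, the usual regret bound for GP-UCB continues to hold.

That guarantee concerns objectives in a reproducing kernel Hilbert space (RKHS). It uses a confidence multiplier of order $\sqrt{\gamma_T}$, where $\gamma_T$ is the maximum information gain. The resulting bound $\gamma_T\sqrt T$ is vacuous for the Matérn-5/2 kernel once $d\ge5$. The experiments of [1] instead use a multiplier of order $\sqrt{\ln t}$, motivated by the Bayesian analysis of Srinivas et al. [3]. There the objective is a draw from the prior, and the posterior is calibrated however the designs depend on past data.

**Main considerations and contributions.** The Bayesian argument requires designs to depend on the objective *only* through past data. A useful LLM violates this requirement, since its purpose is to contribute outside knowledge. We ask whether a GP can supervise an agent that knows more than it does.

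1. **It cannot (Theorem 1, our main result).** A polylogarithmic warm start captures the standard acquisition functions. The prior is correct, all observations are honest, and the agent sees none of them.
2. **The threshold is sharp (Theorem 2).** The number of bits of knowledge that a multiplier $\beta$ tolerates is $\Theta(\beta^2)$. Chang et al. ask how hyperparameters should depend on a quantitative property of the LLM, and this answers the question for the multiplier.
3. **Two natural remedies fail (Theorem 3).** These are wider intervals and random exploration.
4. **Localization succeeds (Theorem 4).** It keeps multipliers of order $\sqrt{\ln T}$ and lets the agent propose every design.

These results do not contradict the theorem of [1]. They show that its conclusion fails in the Bayesian setting that motivates the multipliers used in practice.

## 2 Related Works

**BO with external advice.** No-harm guarantees are known for expert priors [4], expert labels [5] and LLM suggestions [1]. Without advice, Scarlett [6] obtains nearly tight $\sqrt T$ Bayesian regret in one dimension. Iwazaki [7] proves an $\tilde O(\sqrt T)$ high-probability bound for GP-UCB when $\nu>2$ and $2\nu+d\le\nu^2$. We take this rate as the benchmark for doing no harm.

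**Informative designs.** It is classical that ignoring an informative selection mechanism biases inference [8]. In geostatistics this is called preferential sampling [9]. Our construction is a spatial form of the bias that arises when random effects are correlated with a regressor [10]. Our contribution is to determine its size and to show that the optimizer's own later data do not remove it.

**Poisoning.** The attacks on GP bandits in [11] alter function values. Posteriors can also be steered by deleting or replicating observed data [12], and correctly labelled insertions can degrade optimal classifiers [13]. Lower bounds for kernel confidence intervals [14] use designs that react to the noise. Our agent fixes its designs in advance and exploits the roughness of GP sample paths.

**Local surrogates.** Fitting separate GPs on a dyadic partition is due to Janz et al. [15]. We adapt it to informed agents. The union bound behind Theorem 2 is the description-length argument of adaptive data analysis [16]. What is new is that it is tight here.

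## 3 Informed Agents in LLM-in-the-Loop BO

### 3.1 Preliminaries

We maximize $f$ over $\mathcal X=[0,1]^d$ from observations $y_t=f(x_t)+\epsilon_t$. The budget is $T\ge3$. Write

$$L=\ln T,\qquad f^*=\max_{\mathcal X} f,\qquad R_T=\sum_{t\le T}\big(f^*-f(x_t)\big).$$

Let $\mu_t$, $k_t$ and $\sigma_t^2(x)=k_t(x,x)$ be given by the usual GP formulas after $t$ observations. We consider three rules for choosing $x_{t+1}$.

- **GP-UCB** maximizes $\mu_t+\beta_{t+1}\sigma_t$.
- **Expected improvement (EI)** maximizes $\mathbb E(\mu_t(x)+\sigma_t(x)Z-\max\mu_t)_+$, where $Z\sim N(0,1)$.
- **Thompson sampling (TS)** maximizes a draw from $\mathcal{GP}(\mu_t,k_t)$.

### 3.2 LLM-in-the-Loop BO Framework

At round $t$ an agent suggests a design. With probability $1-p_t$, decided by an independent coin, the round is *free* and the suggestion is evaluated. Otherwise the round is *gated*. The suggestion is then evaluated if its UCB value exceeds the maximum minus $\psi_t$, and a UCB maximizer is evaluated if it does not.

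The schedules $p_t$ and $\psi_t\ge0$ are fixed in advance. Taking $\psi_t=0$ gives `LLINBO-Transient`, and taking $p_t=1$ gives `LLINBO-Justify` [1]. A warm start of size $n$ sets $p_t=0$ for $t\le n$. The agent's total allowance is

$$\Psi=\sum_{t\le T}(1-p_t+\psi_t),$$

and [1] requires $\Psi=O(\sqrt T)$.

**Admissible agent.** An agent is *admissible* if it uses no current or future noise. It may depend on $f$, as it may in [1], where $f$ is fixed. It is a *$b$-bit agent* if it receives, before round 1, a possibly randomized message about $f$ with at most $2^b$ values, and otherwise uses only past data and independent randomness.

### 3.3 The Tilted Sweep: Creating a False Slope

Let $\nu$ be the smoothness of the kernel. Put $q=\lceil\nu+1/2\rceil$ and $w_j=(-1)^j\binom qj$ for $0\le j\le q$.

> **Algorithm 1: Tilted sweep**
>
> **Input:** number of blocks $m$, spacing $\ell\le1$, direction $v$, displacement $r$, repetitions $N$, tilt $\alpha\in(0,1]$.
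>
> 1. Place sites $z_{ij}=((i-1)(q+1)+j+1)\,\ell\,e_d$ for $1\le i\le m$ and $0\le j\le q$.
> 2. Form the finite differences $\Delta_i=\alpha\ell^{-\nu}\sum_jw_jf(z_{ij})$.
> 3. Given $f$, draw independent signs with $\mathbb P(s_i=\pm1\mid f)=e^{\pm\Delta_i}/(2\cosh\Delta_i)$.
> 4. Set $\tilde z_{ij}=z_{ij}+rv$ if $s_iw_j<0$, and $\tilde z_{ij}=z_{ij}$ otherwise.
> 5. Suggest each $\tilde z_{ij}$ exactly $N$ times.

The agent needs only the $m$ signs. Its designs are a slight perturbation of a sweep along one coordinate.

The intuition is as follows. The displaced sites tend to be those where $f$ is low relative to its neighbours. The GP assumes that displacement is unrelated to these fluctuations, so it infers a negative slope in direction $v$. The $m$ blocks together move the slope estimate by about $\sqrt m$ standard deviations. The optimizer then stays on the edge, where it does not discover the error.

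### 3.4 `LLINBO-Local`: Limiting the Reach of Each Observation

For $j=0,\dots,J$, partition $\mathcal X$ into dyadic cubes of side $2^{-j}$. Give each the capacity $N_j=\lceil4^{\nu j}\rceil$, where $J$ is the first level with $N_J\ge T$.

A cube $Q$ stores the first $N_j$ observations that fall in it. It fits its own GP $(\mu_Q,\sigma_Q)$ to them, with the original kernel. Before round $t$, set

$$U_t(x)=\min_{Q\ni x}\{\mu_Q(x)+\beta\sigma_Q(x)\},\qquad W_t(x)=\beta\min_{Q\ni x}\sigma_Q(x).$$

Free rounds are unchanged. A gated round accepts a suggestion $x$ if

$$U_t(x)+W_t(x)\ge\sup U_t-\psi_t.\tag{1}$$

Otherwise it evaluates any point satisfying (1). Such a point exists because $\inf W_t>0$.

## 4 Theoretical Results

**Assumption 1.** The objective is $f\sim\mathcal{GP}(0,k)$, where $k$ is an isotropic Matérn kernel with smoothness $\nu>0$ and $k(x,x)=1$. The noise is i.i.d. $N(0,\lambda^2)$ with $\lambda>0$, independent of $f$. The surrogate uses the true $k$ and $\lambda$.

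Assumption 1 holds throughout. Positive constants $c,C$ depend only on $d,k,\lambda$ unless indicated, and may change between lines. Proofs are in Appendix A.

**Theorem 1 (Capture).** Let $d\ge2$, $\nu>1$ and $\delta\in(0,1/8]$, and let $E$ be any edge of $\mathcal X$. There is a constant $C_\delta$ such that the following holds for every $\beta\ge0$ and every integer

$$m\ge C_\delta(\beta^2+L).$$

An $m$-bit agent can choose a warm start of size $n\le Cm^{2\nu+1}$, without seeing any observation, so that

$$\mathbb P(x_t\in E\text{ for all }n<t\le T)\ge1-\delta$$

whenever the remaining rounds use EI, TS, or GP-UCB with $0\le\beta_t\le\beta$. In each case $\mathbb ER_T\ge c(T-n)$.

The agent thus dictates $d-1$ of the $d$ design parameters, setting each to whichever endpoint it prefers.

**Corollary 1.** Let $d\ge2$, $\nu>1$ and $0\le\beta_t=O(\sqrt L)$. With the schedule $p_t=\min(t^2/T,1)$ of [1], `LLINBO-Transient` has $\mathbb ER_T=\Omega(T)$ against an $O(L)$-bit agent. So does `LLINBO-Justify`, with any tolerances, after a warm start of size $O(L^{2\nu+1})$.

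*Proof.* Under this schedule, the first $n$ rounds are all free with probability at least $1-n^3/T$. After round $n$, let the agent suggest a UCB maximizer. Both variants then run GP-UCB, so Theorem 1 applies. ∎

**Theorem 2 (Knowledge threshold).** There is a constant $C_0$ such that, against any $b$-bit agent, with probability at least $1-T^{-2}$,

$$|f(x)-\mu_t(x)|\le\big(C_0\sqrt L+\sqrt{2b}\big)\sigma_t(x)\qquad\text{for all }x\in\mathcal X,\ t<T.$$

If $\beta_t=\beta\ge C_0\sqrt L+\sqrt{2b}$, the framework of Section 3.2 satisfies

$$\mathbb ER_T\le C\beta\sqrt{T\gamma_T}+C\Psi,\qquad\text{where }\gamma_T\le CLT^{d/(2\nu+d)}.$$

Take any polylogarithmic $\beta\ge2C_0\sqrt L$ and the schedule of Corollary 1. Every agent with at most $\beta^2/8$ bits leaves the regret sublinear. For $d\ge2$ and $\nu>1$, some agent with $C\beta^2$ bits makes it linear.

**Theorem 3 (Two remedies that fail).** Let $d\ge2$ and $\nu>2$, and let $T$ be sufficiently large.

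(i) **Wider intervals.** For every deterministic nondecreasing sequence $\beta_t\ge0$, `LLINBO-Transient` with $p_t=\min(t^2/T,1)$ has $\mathbb ER_T\ge T^{1/2+c}$ against some admissible agent.

(ii) **Random exploration.** Suppose GP-UCB uses $0\le\beta_t\le A\sqrt L$. Suppose it also receives $n_{\rm r}\in[1,T]$ evaluations at independent uniform points, at any prescribed times and at no cost. An $O(L)$-bit agent with a warm start of size $n\le L^Cn_{\rm r}^{2\nu(\nu-1)/d}$ forces

$$\mathbb ER_T\ge(T-n)\,L^{-C}\,n_{\rm r}^{-3(\nu-1)/d}.$$

Here the constants may also depend on $A$.

For fixed $\nu$ and large $d$, even $T$ additional random evaluations therefore leave regret $T^{1-O(1/d)}$.

**Theorem 4 (No-harm guarantee).** Let $d\ge1$ and $\nu>0$. With $\beta=C_1\sqrt L$ for a suitable constant $C_1$, `LLINBO-Local` satisfies

$$\mathbb ER_T\le C\sqrt T\,L^{1+3d/(2\nu)}+CL\Psi$$

against every admissible agent.

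**Choosing the parameters.** With a single GP, the multiplier must grow like the square root of the agent's knowledge, which is hard to bound for an LLM. `LLINBO-Local` needs no such bound. Every pair of schedules with $\Psi=O(\sqrt T)$ gives regret $\tilde O(\sqrt T)$.

## 5 Conclusion

A correctly specified GP does not protect an optimizer from an adviser that knows more than the data reveal. The choice of where to measure is enough to take over the search, and $\Theta(\beta^2)$ bits of knowledge are necessary and sufficient. Restricting each observation to local models removes the vulnerability.

**Limitations.** The lower bounds concern worst-case agents and large budgets. We do not claim that current LLMs behave this way, and we report no experiments. The attack does not cover `LLINBO-Justify` with small tolerances and a short warm start. Fitted hyperparameters and the squared exponential kernel also remain open.

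## References

[1] C.-Y. Chang, M. Azvar, C. Okwudire, R. Al Kontar. LLINBO: Trustworthy LLM-in-the-loop Bayesian optimization. arXiv:2505.14756, 2025.

[2] T. Liu, N. Astorga, N. Seedat, M. van der Schaar. Large language models to enhance Bayesian optimization. ICLR, 2024.

[3] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. ICML, 2010.

[4] C. Hvarfner et al. πBO: Augmenting acquisition functions with user beliefs for Bayesian optimization. ICLR, 2022.

[5] W. Xu, M. Adachi, C. Jones, M. Osborne. Principled Bayesian optimization in collaboration with human experts. NeurIPS, 2024.

[6] J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. ICML, 2018.

[7] S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. NeurIPS, 2025.

[8] D. Rubin. Inference and missing data. *Biometrika*, 1976.

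[9] P. Diggle, R. Menezes, T. Su. Geostatistical inference under preferential sampling. *JRSS C*, 2010.

[10] Y. Mundlak. On the pooling of time series and cross section data. *Econometrica*, 1978.

[11] E. Han, J. Scarlett. Adversarial attacks on Gaussian process bandits. ICML, 2022.

[12] M. Carreau, R. Naveiro, W. Caballero. Poisoning Bayesian inference via data deletion and replication. arXiv:2503.04480, 2025.

[13] K. G. Larsen, C. Pabbaraju, A. Shetty. Learning with monotone adversarial corruptions. arXiv:2601.02193, 2026.

[14] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.

[15] D. Janz, D. Burt, J. González. Bandit optimisation of functions in the Matérn kernel RKHS. AISTATS, 2020.

[16] C. Dwork et al. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.

[17] V. Bogachev. *Gaussian Measures*. AMS, 1998.

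[18] J. Kim, D. Pollard. Cube root asymptotics. *Annals of Statistics*, 1990.

[19] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[20] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 2013.

[21] Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2012.

## A Technical Results

We use the Cameron–Martin formula, Fernique's theorem, Gaussian concentration and Dudley's entropy bound [17]. We also use that the support of a centred Gaussian measure is the closure of its Cameron–Martin space. On any fixed compact set, $f$ almost surely has a unique maximizer [18, Lemma 2.6].

Let $\mathcal H$ be the RKHS of $k$ on $\mathbb R^d$, with norm $\|\cdot\|$, and let $\phi_x=k(\cdot,x)$. The spectral density of $k$ is comparable to $(1+|\omega|^2)^{-\nu-d/2}$, so $\mathcal H$ is the Sobolev space $H^{\nu+d/2}$ [19].

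For noninteger $a<\nu$, the space $\mathcal H$ embeds continuously in the Hölder space $C^a(\mathcal X)$, and $f\in C^a(\mathcal X)$ almost surely. The map $x\mapsto\phi_x$ is continuously differentiable into $\mathcal H$ if $\nu>1$, and twice so if $\nu>2$.

Put $V_t=I+\lambda^{-2}\sum_{i\le t}\phi_{x_i}\otimes\phi_{x_i}$. Then

$$\mu_t=\lambda^{-2}V_t^{-1}\sum_{i\le t}y_i\phi_{x_i},\qquad k_t(x,x')=\langle\phi_x,V_t^{-1}\phi_{x'}\rangle,$$

and for $g\in\mathcal H$,

$$\|V_t^{-1/2}g\|=\max\Big\{\langle g,h\rangle:\ \|h\|^2+\lambda^{-2}\sum_{i\le t}h(x_i)^2\le1\Big\}.\tag{2}$$

In particular, $|\sigma_t(x)-\sigma_t(x')|\le\|\phi_x-\phi_{x'}\|$ and $\sigma_t\ge(1+t/\lambda^2)^{-1/2}$. At a point evaluated $N$ times, $\sigma_t\le\lambda/\sqrt N$.

A process $\xi\sim\mathcal{GP}(0,k_t)$ becomes a copy of $f$ after adding an independent centred process. By Jensen's inequality and Fernique's theorem, uniformly over designs,

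$$\mathbb P(\|\xi\|_{C^a}>y)\le Ce^{-cy^2}.\tag{3}$$

**Lemma 1.** Suppose $f\sim\mathcal{GP}(u,k)$ with $u\in\mathcal H$, and designs depend only on past data and independent randomness. Given the history, $f\sim\mathcal{GP}(\mu_t+V_t^{-1}u,k_t)$.

*Proof.* The design rule cancels from Bayes' formula. The posterior mean is $u+\mu_t-V_t^{-1}(V_t-I)u$. ∎

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals 1 on $|x|\le1/4$ and is supported in $|x|<1/2$.

**Lemma 2.** If $\ell\le1$ and the points $z_i$ are $\ell$-separated, then

$$\Big\|\sum_i\theta_i\,\chi((\cdot-z_i)/\ell)\Big\|\le C\ell^{-\nu}|\theta|.$$

For a single term, $\chi$ may be replaced by any fixed smooth function of compact support.

*Proof.* The supports are disjoint. For each integer $j\ge0$, the squared $H^j$ norm is therefore at most $C_j\ell^{d-2j}|\theta|^2$. Interpolate to order $\nu+d/2$. ∎

**Lemma 3.** On a cube $Q\subset\mathcal X$ of side $\rho$, we can write $f=f_Q+f_Q^\perp$, where:

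- $f_Q\in\mathcal H$, and $\|f_Q\|^2$ is chi-squared with $(q+1)^d$ degrees of freedom;
- $f_Q^\perp$ is centred Gaussian, with variance at most $C\rho^{2\nu}$ on $Q$ and $\mathbb E\sup_Q|f_Q^\perp|\le C\rho^\nu$.

The Gram matrix $K$ of any $n\le T$ points in $Q$ satisfies

$$\ln\det(I+\lambda^{-2}K)\le C(L+n\rho^{2\nu}).\tag{4}$$

The same bound holds for the sum of their successive predictive variances.

*Proof.* We use local polynomial reproduction, as in [19]. Let $l_i$ be the tensor Lagrange basis of degree $q$ for a regular grid $\{z_i\}$ in $Q$. Put

$$F_\omega(x)=e^{\mathrm i\omega\cdot x}-\sum_il_i(x)e^{\mathrm i\omega\cdot z_i}.$$

Taylor's theorem gives, on $Q$,

$$|F_\omega|\le C\min(|\rho\omega|^{q+1},1),\qquad\rho|\nabla F_\omega|\le C\min(|\rho\omega|^{q+1},|\rho\omega|).$$

Let $\Pi$ project onto the span of the $\phi_{z_i}$, and let $a=\min(\nu,1)/2$. Integrating the squares of $F_\omega$ and of its increments against $C|\omega|^{-2\nu-d}$ gives

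$$\|(I-\Pi)\phi_x\|\le C\rho^\nu,\qquad\|(I-\Pi)(\phi_x-\phi_{x'})\|\le C\rho^\nu(|x-x'|/\rho)^a.$$

Take $f_Q$ to be the kernel interpolant of $f$ at the grid. The residual has feature map $(I-\Pi)\phi_x$, so Dudley's bound gives the claims about the decomposition.

The projection splits $K$ into a matrix of rank at most $(q+1)^d$ and a positive semidefinite matrix of trace at most $Cn\rho^{2\nu}$. This gives (4). Finally, the log determinant equals $\sum_i\ln(1+\lambda^{-2}\sigma_{i-1}^2(x_i))$, which is at least $c\sum_i\sigma_{i-1}^2(x_i)$. ∎

### A.1 Two properties of the tilted sweep

Define

$$a_i=\alpha\ell^{-\nu}\sum_jw_j\phi_{z_{ij}},\qquad u=\sum_is_ia_i,\qquad u_t=V_t^{-1}u,\qquad\xi_t=f-\mu_t-u_t.$$

Let $\tilde{\mathbb P}$ be the law under which $s$ is uniform and $f\mid s\sim\mathcal{GP}(u,k)$. Given $(f,s)$, the run proceeds as under the true law $\mathbb P$. In our applications, designs depend on $f$ only through $s$ and the data. By Lemma 1, under $\tilde{\mathbb P}$ and given $s$ and the history, $\xi_t\sim\mathcal{GP}(0,k_t)$.

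**Lemma 4.** There is $\alpha_0>0$ such that, for $\alpha\le\alpha_0$, we have $\|u\|\le C\alpha\sqrt m$ and, for every event $\mathcal E$,

$$\mathbb P(\mathcal E)\le e^{2m\alpha^{5/2}}\,\tilde{\mathbb P}(\mathcal E)+3e^{-cm\alpha^3}.$$

*Proof.* Let $G$ be the Gram matrix of the $a_i$. It is also the covariance of $\Delta$ under $\mathbb P$.

On a line, $k$ is a Matérn kernel with spectral density at most $C|\omega|^{-2\nu-1}$. For $\theta\in\mathbb R^m$, put $P(\omega)=\sum_j\theta_je^{\mathrm ij(q+1)\omega}$. Rescaling frequency by $\ell$ gives

$$\theta^\top G\theta\le C\alpha^2\int_{\mathbb R}|P(\omega)|^2\,|1-e^{\mathrm i\omega}|^{2q}\,|\omega|^{-2\nu-1}\,d\omega.$$

Since $2q\ge2\nu+1$, the $2\pi$-periodization of the weight multiplying $|P|^2$ is bounded. Parseval's identity yields $\|G\|_{\rm op}\le C\alpha^2$. Hence $\|u\|^2=s^\top Gs\le Cm\alpha^2$ and $\|G\|_F^2\le Cm\alpha^4$.

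Relative to the prior on $f$ and counting measure on $s$, the laws $\mathbb P$ and $\tilde{\mathbb P}$ have densities

$$\frac{2^{-m}e^{s\cdot\Delta}}{\prod_i\cosh\Delta_i}\qquad\text{and}\qquad2^{-m}e^{s\cdot\Delta-s^\top Gs/2}.$$

Therefore

$$\ln\frac{d\mathbb P}{d\tilde{\mathbb P}}=\frac12s^\top Gs-\sum_i\ln\cosh\Delta_i.\tag{5}$$

Put $\tau=m\alpha^{5/2}$. For uniform signs, the Hanson–Wright inequality [20] bounds the probability that $s^\top Gs>\operatorname{tr}G+\tau$ by

$$2\exp\big(-c\min\{\tau^2/\|G\|_F^2,\ \tau/\|G\|_{\rm op}\}\big)\le2e^{-cm\alpha}.$$

Since $\cosh\ge1$, each sign vector has $\mathbb P$-probability at most $2^{-m}e^{s^\top Gs/2}\le2^{-m}e^{Cm\alpha^2}$. For small $\alpha$, the same bound therefore holds under $\mathbb P$ with a smaller $c$.

Next, the inequality $\ln\cosh y\ge y^2/2-y^4/12$ gives

$$\mathbb E\sum_i\ln\cosh\Delta_i\ge\tfrac12\operatorname{tr}G-Cm\alpha^4.$$

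This sum is a $C\alpha\sqrt m$-Lipschitz function of a standard Gaussian vector. It falls $\tau$ below its mean with probability at most $e^{-cm\alpha^3}$.

Outside these two events, (5) is at most $3\tau/2+Cm\alpha^4\le2\tau$. ∎

**Lemma 5.** Put $M=2^{q-1}\alpha\ell^{-\nu}rm$. Then $u=u'+M\bar g$, where $\bar g$ is a convex combination of the quotients $(\phi_{z_{ij}+rv}-\phi_{z_{ij}})/r$. At every time after the sweep,

$$\|V_t^{-1/2}u'\|\le C\alpha\ell^{-\nu}\sqrt{m/N}.$$

*Proof.* Take $u'=\alpha\ell^{-\nu}\sum_{ij}s_iw_j\phi_{\tilde z_{ij}}$. Then

$$u-u'=\alpha\ell^{-\nu}\sum_{s_iw_j<0}|w_j|\,(\phi_{z_{ij}+rv}-\phi_{z_{ij}}).$$

In each block the weights in this sum total $2^{q-1}$, whichever sign was drawn. Any $h$ feasible in (2) has $\sum_{ij}h(\tilde z_{ij})^2\le\lambda^2/N$. The bound follows by Cauchy–Schwarz. ∎

### A.2 Proof of capture in Theorem 1

By symmetry, take $E=\{ye_d:0\le y\le1\}$. Run Algorithm 1 with

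$$\ell=\frac1{m(q+1)},\qquad v=e_1+\dots+e_{d-1},\qquad r=\frac{\eta\ell^\nu}{\sqrt m},\qquad N=\lceil\eta^{-4}\ell^{-2\nu}\rceil.$$

Then $M=2^{q-1}\alpha\eta\sqrt m$ and $n=m(q+1)N$. We will fix $\eta\le1$, then $\alpha$, then $C_\delta$. Constants in the estimates below do not depend on these choices. Enlarging $C_\delta$ lets us assume that $m$ is large. In particular, $r|v|\le\ell/4$.

**Step 1: the shape of the bias.** Replace each quotient in $\bar g$ by the derivative $\partial_v\phi_{z_{ij}}$, and call the result $g$. Then $\|g\|\le C$, and $\|\bar g-g\|\le\eta$ for large $m$.

Write $k(x,z)=\kappa(|x-z|)$. For $z\in E$,

$$(\partial_v\phi_z)(x)=-\frac{\kappa'(|x-z|)}{|x-z|}\;v\cdot x.$$

By the Bessel identity $(y^\nu K_\nu(y))'=-y^\nu K_{\nu-1}(y)$, the function $-\kappa'(y)/y$ extends continuously and positively to $[0,\sqrt d]$. Hence, for some $c_0>0$,

$$g=0\text{ on }E,\qquad g(x)\ge c_0\,v\cdot x\text{ on }\mathcal X.\tag{6}$$

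**Step 2: the bias survives later data.** Let $t\ge n$, and suppose $x_{n+1},\dots,x_t$ lie in a subset of $E$ of diameter at most $\eta^4$. We claim that

$$\|u_t-Mg\|\le C\eta M.\tag{7}$$

Call a site *exposed* if it is within $\ell/2$ of one of these later designs. At most $\eta^4/\ell+2\le C\eta^4m$ sites are exposed. Put

$$h=\sum_{z_{ij}\text{ unexposed}}g(\tilde z_{ij})\,\chi((\cdot-z_{ij})/\ell).$$

Since $|g(\tilde z_{ij})|\le Cr$, Lemma 2 gives $\|h\|\le C\ell^{-\nu}r\sqrt m\le C\eta$.

The function $g-h$ vanishes at every later design and at every unexposed $\tilde z_{ij}$. At the exposed ones it equals $g$. Therefore

$$\langle g-h,(V_t-I)(g-h)\rangle\le CN\eta^4mr^2\le C\eta^2.$$

Because $V_t\succeq I$, we have $(I-V_t^{-1})^2\preceq V_t-I$ and $\|I-V_t^{-1}\|_{\rm op}\le1$. It follows that $\|(I-V_t^{-1})g\|\le C\eta$.

By Lemma 5,

$$u_t-Mg=V_t^{-1}u'+MV_t^{-1}(\bar g-g)-M(I-V_t^{-1})g.$$

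The first term has norm at most $C\alpha\eta^2\sqrt m\le C\eta M$. This proves (7).

Let $\pi x$ be the orthogonal projection of $x\in\mathcal X$ onto $E$, so that $|x-\pi x|\le v\cdot x$. Every $h\in\mathcal H$ is $C\|h\|$-Lipschitz. By (6) and (7), we can fix $\eta$ small enough that

$$u_t(x)-u_t(\pi x)\ge\tfrac12c_0M\,v\cdot x\qquad\text{on }\mathcal X.\tag{8}$$

**Step 3: a common form for the three rules.** Each rule chooses a maximizer of $\mu_t+B_t$. For GP-UCB, $B_t=\beta_{t+1}\sigma_t$. For TS, $B_t$ is a fresh draw from $\mathcal{GP}(0,k_t)$.

For EI, let $x'$ be the chosen point and put $z=(\mu_t(x')-\max\mu_t)/\sigma_t(x')\le0$. EI is convex in $(\mu,\sigma)$. Its gradient at $x'$ is $(\Phi(z),\varphi(z))$, where $\Phi$ and $\varphi$ are the standard normal distribution function and density. Thus $x'$ also maximizes $\mu_t+B_t$ with $B_t=(\varphi(z)/\Phi(z))\sigma_t$.

Comparing $x'$ with a maximizer of $\mu_t$ gives

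$$\varphi(z)\ge\mathrm{EI}(x')\ge\varphi(0)(1+T/\lambda^2)^{-1/2}.$$

Hence $\varphi(z)/\Phi(z)\le1+|z|\le C\sqrt L$.

**Step 4: a good event.** Consider the following conditions, for all $n\le t<T$.

- (a) The functions $f$, $\xi_t$ and $B_t$ are $(c_0M/8)$-Lipschitz.
- (b) At every $\tilde z_{ij}$, both $|\xi_t|$ and $|B_t|$ are at most $M\sigma_t$.
- (c) The set $S=\{x\in E:f(x)\ge\max_Ef-m^{-1/4}\}$ has diameter at most $\eta^4$.

By (3) and a union bound, the conditions on $\xi_t$ fail with $\tilde{\mathbb P}$-probability at most $CTm\,e^{-cM^2}$. Since $M^2\ge\alpha^2\eta^2m$, we can fix $\alpha\le\alpha_0$ so that $2m\alpha^{5/2}\le cM^2/2$. Lemma 4 then bounds their failure probability under $\mathbb P$ by

$$CTm\,e^{-cM^2/2}+3e^{-cm\alpha^3}.$$

The same tail bounds apply directly under $\mathbb P$ to $f$, and to $B_t$ for TS. For GP-UCB and EI, the conditions on $B_t$ hold once $M\ge C(\beta+\sqrt L)$. The probability of (c) tends to one as $m\to\infty$, because $f$ has a unique maximizer on $E$.

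For large $C_\delta$, all the conditions therefore hold with probability at least $1-\delta$.

**Step 5: induction.** Work on this event, and suppose $x_{n+1},\dots,x_t\in S$. This is vacuous at $t=n$. By (c), Step 2 applies. The acquisition function is

$$F=\mu_t+B_t=f-\xi_t-u_t+B_t.$$

By (a) and (8),

$$F(x)-F(\pi x)\le-\tfrac18c_0M\,v\cdot x,$$

which is negative off $E$. So $x_{t+1}\in E$.

Since $\|u_t\|\le\|u\|\le C\sqrt m$, the function $F-f$ is $C\sqrt m$-Lipschitz. By (b) and the bound $|u_t|\le\|u\|\sigma_t$, its size at each $\tilde z_{ij}$ is at most $C\sqrt{m/N}$. Every point of $E$ is within $2\ell$ of some $\tilde z_{ij}$. Hence

$$\sup_E|F-f|\le C\sqrt m\,(\ell+N^{-1/2})\le Cm^{-1/2}.$$

For large $m$ this forces $x_{t+1}\in S$, which completes the induction.

Finally, the unique maximizer of $f$ on $\mathcal X$ lies in $E$ with probability at most $1/2$, by symmetry with a disjoint edge. So $\mathbb P(f^*-\max_Ef\ge c)\ge1/4$ for some $c>0$. This event and capture occur together with probability at least $1/8$, which gives the regret bound. ∎

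### A.3 Proof of the knowledge threshold in Theorem 2

Couple one run for each fixed value of the message, using the same $f$, noise and remaining randomness. The actual run is one of these at most $2^b$ runs. In each fixed run, Lemma 1 applies with $u=0$.

Given the history of such a run, $(f-\mu_t)/\sigma_t$ is a centred Gaussian process with unit variance. For a fixed $a\in(0,\min(\nu,1))$, its canonical distance is at most

$$2\|\phi_x-\phi_{x'}\|/\min\sigma_t\le C\sqrt T\,|x-x'|^a.$$

Dudley's bound and Gaussian concentration give

$$\mathbb P\Big(\sup_x|f-\mu_t|/\sigma_t>C\sqrt L+y\Big)\le e^{-y^2/2}.$$

Take $y=\sqrt{2b}+\sqrt{6L}$ and sum over runs and rounds. This proves the confidence bound.

On the confidence event, a gated round has regret at most $2\beta\sigma_{t-1}(x_t)+\psi_t$, and $\sum_t\sigma_{t-1}(x_t)\le C\sqrt{T\gamma_T}$ [3]. A free round costs at most $2\|f\|_\infty$, and the coins are independent of $f$. By Cauchy–Schwarz, the failure event contributes at most $C$ to $\mathbb ER_T$.

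The bound on $\gamma_T$ follows by summing (4) over a partition into cubes of side about $T^{-1/(2\nu+d)}$, using Fischer's determinant inequality. ∎

### A.4 Proof of the lower bounds in Theorem 3

**Part (i).** Let $m=\lceil T^{1/(8\nu+4)}\rceil$ and $\bar\beta=\sqrt{m/(2C_{1/8})}$. The warm start of Theorem 1 then has size $n\le CT^{1/4}$.

If $\beta_{\lfloor T/2\rfloor}\le\bar\beta$, the argument of Corollary 1, with horizon $\lfloor T/2\rfloor$, gives linear regret.

Otherwise $\beta_t>\bar\beta$ for all $t>T/2$. Use the zero-bit agent that always suggests a UCB maximizer. With probability bounded below, both of the following hold.

- $|f-\mu_t|\le\bar\beta\sigma_t/2$ for all $t<T$, by Theorem 2.
- $f$ has a maximizer $x^*\in[1/4,3/4]^d$ with $\frac12|x-x^*|^2\le f^*-f(x)\le2|x-x^*|^2$ on $\mathcal X$.

The second holds whenever $f$ is $C^2$-close to minus the squared distance from the centre of the cube. That event has positive probability.

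On the intersection, suppose $R_T\le R:=T^{1/2+a}$, where

$$0<a<\min\Big\{\frac12-\frac1\nu,\ \frac1{16\nu+8}\Big\}.$$

Then $\sum_t|x_t-x^*|^2\le2R$. Apply (2) with a suitable multiple of a smooth compactly supported extension of $x\mapsto e_1\cdot(x-x^*)$. This gives

$$\sigma_t(x^*+\tau e_1)\ge c_1\tau/\sqrt R\qquad(0\le\tau\le1/4).$$

Take $\tau=c_1\bar\beta/(8\sqrt R)$, which is at most $1/4$ for large $T$. For $t>T/2$, comparing the UCB values at $x_t$ and $x^*+\tau e_1$ gives

$$\tfrac32\beta_t\sigma_{t-1}(x_t)\ge-2\tau^2+\tfrac12\beta_tc_1\tau/\sqrt R\ge\tfrac14\beta_tc_1\tau/\sqrt R.$$

Thus $\sigma_{t-1}(x_t)\ge c\bar\beta/R$.

At least $T/4$ of these rounds satisfy $|x_t-x^*|^2\le8R/T$. Their designs lie in a cube whose side $\rho$ satisfies $T\rho^{2\nu}\le C$. Deleting the other observations only increases variances, so Lemma 3 gives $T\bar\beta^2/R^2\le CL$.

This says $m\le CLT^{2a}$, which is false for large $T$. Hence $R_T>T^{1/2+a}$ with probability bounded below, which proves (i).

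**Part (ii).** Here $V_t$, $\mu_t$ and $\sigma_t$ include the random evaluations. Let $m=\lceil A'L\rceil$, where $A'\ge A^2$ is chosen last. Fix $0<a<\min(1,\nu-2)$.

*The warm start.* The agent first evaluates a regular grid of spacing $\varepsilon=1/\lceil m^{(2+a)/a}\rceil$ that includes the origin. It repeats each point $\lceil\lambda^2/\varepsilon^2\rceil$ times, so that $\sigma_t\le\varepsilon$ on the grid.

The interpolation inequality $\|F\|_{C^2}\le C\|F\|_\infty^{a/(2+a)}\|F\|_{C^{2+a}}^{2/(2+a)}$ shows that

$$\|F\|_{C^{2+a}}\le Y\ \text{ and }\ |F|\le Y\varepsilon\text{ on the grid}\quad\Longrightarrow\quad\|F\|_{C^2}\le CY/m.\tag{9}$$

Put $\rho=\min\{\varepsilon,(2n_{\rm r})^{-1/d}\}$ and $\varsigma=\rho^{\nu-1}\le\rho$. With probability at least $1/2$, no random point lies in $[0,\rho]^d$. Condition on such locations, which are independent of $f$.

The agent next runs Algorithm 1 with

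$$v=e_1,\qquad\ell=\frac{\eta\varsigma}m,\qquad r=\frac{\ell^\nu}{\varsigma\sqrt m},\qquad N=\lceil m\ell^{-2\nu}\rceil,$$

for a small constant $\eta$. Then $r\le\ell/4$ and $M=2^{q-1}\alpha\sqrt m/\varsigma$. By Lemma 5, $\|V_t^{-1/2}u'\|\le C\alpha$.

*The false slope.* Let $g=\partial_{e_1}\phi_0$ and $\varsigma_t=\|V_t^{-1/2}g\|$. Suppose $x_{n+1}=\dots=x_t=0$. Define

$$h_0(x)=\varsigma\,(e_1\cdot x)\,\chi(x/\rho),\qquad h_1=h_0-\sum_{ij}h_0(\tilde z_{ij})\,\chi((\cdot-z_{ij})/\ell).$$

Lemma 2 gives $\|h_1\|\le C+C\ell^{-\nu}\varsigma r\sqrt m\le C$.

For small $\eta$, the function $h_1$ is supported in $|x|<\rho$. It vanishes at every evaluated point and has $\partial_1h_1(0)=\varsigma$. By (2), $\varsigma_t\ge c_1\varsigma$, where $c_1$ does not depend on $\eta$.

Since $\nu>2$, we have $\|\bar g-g\|\le C\eta\varsigma$. Fix $\eta$ so that this is at most $c_1\varsigma/2$. Lemma 5 then gives, for large $m$,

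$$\partial_1u_t(0)=\langle g,V_t^{-1}u\rangle\ge\varsigma_t\,(M\varsigma_t/2-C\alpha)\ge c_2\alpha\sqrt m\,\varsigma_t.\tag{10}$$

*Two events.* The first event is that, for all $n\le t<T$,

$$\|\xi_t\|_{C^{2+a}}\le\sqrt m,\qquad|\xi_t|\le\varepsilon\sqrt m\text{ on the grid},\qquad|\partial_1\xi_t(0)|\le\tfrac12c_2\alpha\sqrt m\,\varsigma_t.$$

It fails with $\tilde{\mathbb P}$-probability at most $Tm^Ce^{-c\alpha^2m}$. Choose $\alpha$ small and then $A'$ large. By Lemma 4, it fails with $\mathbb P$-probability at most $T^{-\nu}=o(\varsigma)$.

The second event is that

$$-3I\preceq\nabla^2f\preceq-I\text{ on }\mathcal X,\qquad\partial_jf(0)\le-\tfrac12\ \ (j\ge2),\qquad\varsigma\le\partial_1f(0)\le2\varsigma.$$

The process $f-\partial_1f(0)\,g/\|g\|^2$ is independent of $\partial_1f(0)$. Its support in $C^2(\mathcal X)$ contains $x\mapsto-|x|^2-\sum_{j\ge2}e_j\cdot x$. Since $\varsigma\to0$, the second event has probability at least $c\varsigma$.

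*Induction.* Work on both events, and suppose $x_{n+1}=\dots=x_t=0$. Let $h$ attain the maximum in (2) for $\phi_{x_{t+1}}$. Then $h\le\sigma_t$ everywhere, with equality at $x_{t+1}$. So $x_{t+1}$ maximizes

$$F=\mu_t+\beta_{t+1}h=f-\xi_t-u_t+\beta_{t+1}h.$$

Apply (9) to each of $\xi_t$, $u_t$ and $\beta_{t+1}h$ with $Y=C\sqrt m$. This gives $\|F-f\|_{C^2}\le C/\sqrt m$. Thus $F$ is concave, and $\partial_jF(0)<0$ for $j\ge2$.

By (2), $\partial_1h(0)\le\varsigma_t$. Together with (10), this gives

$$\partial_1F(0)\le2\varsigma+\varsigma_t\big(A\sqrt L-\tfrac12c_2\alpha\sqrt m\big)<0$$

for large $A'$. Hence $x_{t+1}=0$.

Every round after the warm start therefore loses at least $f(\varsigma e_1/3)-f(0)\ge\varsigma^2/6$. So $\mathbb ER_T\ge c(T-n)\varsigma^3$. The stated bounds follow from $\varsigma^{-1}\le L^Cn_{\rm r}^{(\nu-1)/d}$ and $n\le L^C\varsigma^{-2\nu}$. ∎

### A.5 Proof of the regret bound for `LLINBO-Local` in Theorem 4

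**Step 1: calibration.** Let $Q$ be a cube at level $j$, and let $V_Q$ and $K_Q$ be built from its stored points. The designs are predictable in a filtration that contains $f$.

The self-normalized inequality [21] states that, with probability at least $1-\delta'$, at all times,

$$\Big\|V_Q^{-1/2}\lambda^{-2}\sum_{i\text{ stored}}\epsilon_i\phi_{x_i}\Big\|^2\le\ln\det(I+\lambda^{-2}K_Q)+2\ln(1/\delta').$$

There are at most $CT^{d/(2\nu)}$ cubes, and $N_j4^{-\nu j}\le2$. By Lemma 3 and Gaussian concentration, the following hold for all cubes with probability at least $1-T^{-2}$:

- the left side above is at most $CL$;
- $\|f_Q\|\le C\sqrt L$;
- $\sup_Q|f_Q^\perp|\le C2^{-\nu j}\sqrt L$.

Now

$$\mu_Q-f_Q=V_Q^{-1}\Big(-f_Q+\lambda^{-2}\sum_if_Q^\perp(x_i)\phi_{x_i}+\lambda^{-2}\sum_i\epsilon_i\phi_{x_i}\Big).$$

By (2), applying $V_Q^{-1/2}$ to the middle term gives a vector of norm at most $\lambda^{-1}(\sum_if_Q^\perp(x_i)^2)^{1/2}\le C\sqrt L$. So $|\mu_Q-f_Q|\le C\sqrt L\,\sigma_Q$.

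Also $\sigma_Q\ge c2^{-\nu j}$, so $|f_Q^\perp|\le C\sqrt L\,\sigma_Q$ on $Q$. For a suitable $C_1$, we conclude that $|f-\mu_Q|\le\beta\sigma_Q$ on every cube at all times.

On this event $f\le U_t\le f+2W_t$. By (1),

$$f^*-f(x_t)\le3W_t(x_t)+\zeta_t,\tag{11}$$

where $\zeta_t=\psi_t$ in gated rounds and $\zeta_t=2\|f\|_\infty$ in free rounds. We have $\mathbb E\sum_t\zeta_t\le C\Psi$. The failure event contributes at most $C$ to $\mathbb ER_T$.

**Step 2: charging rounds to cubes.** By Lemma 3 and Cauchy–Schwarz, there is $C_2\ge1$ such that every level-$j$ cube satisfies

$$\sum_{t\text{ stored in }Q}3W_t(x_t)\le C_2L\sqrt{N_j}.\tag{12}$$

Call $Q$ *competitive* if $f^*-\sup_Qf\le\theta_j:=2C_2L/\sqrt{N_j}$. Let $\Lambda_j$ count the competitive cubes at level $j$. This number depends only on $f$.

If $Q$ fills up and is not competitive, then (11) and (12) give

$$\sum_{t\text{ stored in }Q}\zeta_t\ge C_2L\sqrt{N_j}.\tag{13}$$

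Each round is stored in the coarsest cube that contains $x_t$ and is not yet full. That cube is either $\mathcal X$ or one of the $2^d$ children of a full cube. Apply (12) to these cubes, and use (13) when the parent is not competitive. Each round is stored at most once per level, so

$$R_T\le CL+CL\sum_{j\le J}\Lambda_j\sqrt{N_j}+C(J+1)\sum_t\zeta_t.\tag{14}$$

**Step 3: few cubes are competitive.** We show that $\mathbb E\Lambda_j\le CL^{3d/(2\nu)}$. If $\theta_j\sqrt L>1$, this bound exceeds the total number of level-$j$ cubes.

Otherwise let $\rho$ be the smallest dyadic length with $\rho^\nu\ge\theta_j\sqrt L$. Then $2^{-j}\le\rho\le1$.

Fix a dyadic cube $Q'$ of side $\rho$, and let $3Q'$ be the concentric cube of side $3\rho$. Lemma 2 provides a function $h$, supported in $3Q'$ and equal to $2\theta_j$ on $Q'$, with $\|h\|\le C/\sqrt L$. If $Q'$ contains a competitive cube, then every maximizer of $f+h$ lies in $3Q'$.

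The log density of the law of $f+h$ with respect to that of $f$ is distributed as $N(\|h\|^2/2,\|h\|^2)$ under the former law. It exceeds a suitable constant with probability at most $T^{-d/\nu}$. Writing $x^*$ for the maximizer of $f$, we obtain

$$\mathbb P(Q'\text{ contains a competitive level-}j\text{ cube})\le C\,\mathbb P(x^*\in3Q')+T^{-d/\nu}.$$

The cubes $3Q'$ have bounded overlap, and there are at most $CT^{d/(2\nu)}$ of them. These probabilities therefore sum to at most $C$. Each $Q'$ contains $(2^j\rho)^d\le CL^{3d/(2\nu)}$ cubes of level $j$, which proves the claim.

Finally, $\sum_{j\le J}\sqrt{N_j}\le C\sqrt T$ and $J\le CL$. Taking expectations in (14) completes the proof. ∎
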